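# Adaptive Model Selection for Mixing Time Series: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Meir's oracle inequality for structural risk minimization, in which the memory size and the complexity of a predictor are selected from one trajectory of a stationary, absolutely regular process. We give a short proof that works entirely with the expectation of a single penalized supremum. It needs no independent blocks, coupling, concentration inequality or integration of tails, and it quotes no result on empirical processes or mixing. The estimator, its penalties and the $L_p$ loss are unchanged. The constants improve, and the mixing remainder is no longer multiplied by the number of blocks.

**Keywords:** time series prediction, structural risk minimization, oracle inequality, absolute regularity

## 1. Introduction

Selecting a model by adding a complexity penalty to the training error is a classical idea, developed for independent data by Vapnik (1982) and Barron and Cover (1991), among others. For a time series one must also select the number of past values that the predictor sees. Modha and Masry (1998) treated this problem for quadratic loss under exponential mixing. Meir (2000, Theorem 6.1) obtained an oracle inequality for all $L_p$ losses and all rates of absolute regularity, assuming only bounds on empirical covering numbers. That theorem is the subject of this paper.

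Meir's proof transfers a uniform tail inequality to dependent data through the independent blocks of Yu (1994), sums over the models, and integrates. Blocks also underlie the bounds of Mohri and Rostamizadeh (2008) and McDonald, Shalizi, and Schervish (2017). A second line of work splits the sample into arithmetic progressions (Nobel & Dembo, 1993; Karandikar & Vidyasagar, 2002; Kuznetsov & Mohri, 2017; Barrera & Gobet, 2021; Kohler, Krzyżak, & Molinero Römer, 2026). It decouples each progression and then calls on the theory for independent samples.

We observe that one function carries the whole proof: the supremum, over all models at once, of the true loss minus the penalized empirical loss. It is convex in the empirical measure, so a single progression suffices. Each observation affects it only slightly, so the observations can be made independent one at a time. Its mean for independent data is then bounded by one sum.

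The devices are borrowed, and our contribution is their combination. Progressions come from the works just cited, replacement of one variable at a time from Lindeberg (1922), and the ghost sample from Vapnik and Chervonenkis (1971). Keeping the penalty inside the supremum and summing over a weighted cover follows the approach of Barron and co-workers to penalized least squares (see Klusowski & Barron, 2016). Remark 1 compares the proofs in more detail.

Section 2 sets up the problem and introduces the supremum. Section 3 bounds its mean for independent data, and Section 4 computes the cost of dependence. Section 5 combines these bounds, and Section 6 deduces Meir's theorem. Section 7 concludes. The appendix deals with a side condition that is used in Meir's proof but omitted from the statement of his theorem.

## 2. The prediction problem

Let $(X_i)_{i\in\mathbb Z}$ be a stationary real process with $|X_i|\le B$, and write $X_i^j=(X_i,\dots,X_j)$. Fix $p\ge1$ and put
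$$M=(2B)^p,\qquad \eta=p(2B)^{p-1}.$$
We observe $X_1^N$. As in Meir (2000), $N=2a\mu$ for positive integers $a=a_N$ and $\mu=\mu_N$.

The models are nonempty classes $\mathcal F_k$ of functions $\mathbb R^d\to[-B,B]$, indexed by $k=(d,n)$ with
$$n\ge1,\qquad 1\le d\le D,\qquad\text{where } D\le a/2 .$$
The bound on the memory size $d$ is what Meir's Assumption 6.2 gives for $N>N_0$. We keep his conventions that the suprema are measurable and that measurable minimizers exist.

Let $P$ be the common law of the *windows* $W_i=X_{i-D}^i$. A predictor $f$ of memory $d$ and its loss are both functions of a window:
$$f(W_i)=f(X_{i-d}^{i-1}),\qquad \ell_f(W_i)=|X_i-f(W_i)|^p .$$
For predictors with values in $[-B,B]$ we have
$$0\le \ell_f\le M,\qquad |\ell_f-\ell_g|\le\eta\,|f-g|, \tag{1}$$
the second by the mean value theorem. Define
$$L(f)=\mathbb E\,\ell_f(W_0),\qquad L_k^*=\inf_{f\in\mathcal F_k}L(f),\qquad \hat L_N(f)=\frac1{N-d}\sum_{i=d+1}^N\ell_f(W_i).$$

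Given non-random penalties $\Delta_k\ge0$, let $(\hat k,\hat f)$ minimize $\hat L_N(f)+\Delta_k$ over all pairs $(k,f)$ with $f\in\mathcal F_k$. The symbol $\sup_{k,f}$ refers to the same pairs.

**Lemma 2.1.** *Let $R=\sup_{k,f}\{L(f)-\hat L_N(f)-\Delta_k\}$. Then*
$$\mathbb EL(\hat f)\le\inf_k\{L_k^*+\Delta_k\}+\mathbb ER .$$

**Proof:** For any fixed pair $(k,f)$,
$$L(\hat f)\le \hat L_N(\hat f)+\Delta_{\hat k}+R\le \hat L_N(f)+\Delta_k+R .$$
Take expectations and use $\mathbb E\hat L_N(f)=L(f)$. □

We bound $\mathbb ER$ through its counterpart for $\mu$ windows, the bounded function
$$\Phi(z_1,\dots,z_\mu)=\sup_{k,f}\Big\{L(f)-\frac1\mu\sum_{j=1}^\mu\ell_f(z_j)-\Delta_k\Big\}.$$

## 3. A uniform bound for independent samples

**Definition 1.** Fix $\epsilon>0$. The covering number $\mathcal N_k=\mathcal N_1(\epsilon,\mathcal F_k)$ is the least integer with the following property. For all $x_1,\dots,x_N\in\mathbb R^d$ there is a set $G$ of at most $\mathcal N_k$ functions such that
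$$\min_{g\in G}\frac1N\sum_{i=1}^N|f(x_i)-g(x_i)|<\epsilon\qquad\text{for every }f\in\mathcal F_k .$$

We assume that each $\mathcal N_k$ is finite. A class with at most $\mathcal N_k$ members covers itself exactly. We set $\epsilon_k=0$ for such a class, and $\epsilon_k=\epsilon$ otherwise.

Let $c_n,c'_d>0$ satisfy $\sum_ne^{-c_n}\le1$ and $\sum_de^{-c'_d}\le1$. Put
$$t_k=\sqrt{2(\log\mathcal N_k+c_n+c'_d)},\qquad\text{so that}\qquad\sum_k\mathcal N_k\,e^{-t_k^2/2}\le1 . \tag{2}$$
All that we require of the penalties is
$$\Delta_k\ge \frac{Mt_k}{\sqrt\mu}+2\eta\epsilon_k\qquad\text{for every }k. \tag{3}$$

**Lemma 3.1.** *Let $U=(U_1,\dots,U_\mu)$ have independent coordinates with law $P$. If (3) holds, then $\mathbb E\Phi(U)\le e^{-1/2}M/\sqrt\mu$.*

**Proof:** Take an independent copy $V$ of $U$, and independent uniform signs $\sigma_1,\dots,\sigma_\mu$ that are independent of $(U,V)$. Write $L(f)=\mathbb E\,\mu^{-1}\sum_j\ell_f(V_j)$, and move this expectation outside the supremum by Jensen's inequality. Exchanging $U_j$ with $V_j$ whenever $\sigma_j=-1$ preserves the joint law. Hence
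$$\mathbb E\Phi(U)\le\mathbb E\sup_{k,f}\Big\{\frac M{\sqrt\mu}S_f-\Delta_k\Big\},\qquad S_f=\sum_{j=1}^\mu\sigma_j\,\frac{\ell_f(V_j)-\ell_f(U_j)}{M\sqrt\mu}. \tag{4}$$

Now fix $U$ and $V$. Listing the inputs of these $2\mu$ windows $a$ times each gives $N$ points. So there is a set $G_k$ of at most $\mathcal N_k$ functions, not depending on the signs, such that each $f\in\mathcal F_k$ has some $g\in G_k$ with
$$\frac1{2\mu}\sum_{j=1}^\mu\big(|f-g|(U_j)+|f-g|(V_j)\big)\le\epsilon_k .$$
Truncating $g$ to $[-B,B]$ preserves this inequality, so we may apply (1) to obtain $(M/\sqrt\mu)|S_f-S_g|\le2\eta\epsilon_k$. By (3), the supremum in (4) is therefore at most
$$\frac M{\sqrt\mu}\sum_k\sum_{g\in G_k}(S_g-t_k)_+ . \tag{5}$$

The coefficients of the signs in $S_g$ have modulus at most $\mu^{-1/2}$, so $\mathbb E_\sigma e^{\lambda S_g}\le\cosh^\mu(\lambda/\sqrt\mu)\le e^{\lambda^2/2}$. Also, $x_+\le e^{\lambda x-1}$ for all real $x$ when $\lambda\ge1$. Taking $\lambda=1+t_k$ gives
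$$\mathbb E_\sigma(S_g-t_k)_+\le e^{\lambda^2/2-\lambda t_k-1}=e^{-1/2}e^{-t_k^2/2}.$$
By (2), the mean of (5) over the signs is at most $e^{-1/2}M/\sqrt\mu$, whatever the values of $U$ and $V$. □

## 4. A comparison result for mixing processes

**Definition 2.** The coefficients of absolute regularity of the process are
$$\beta_m=\sup_{l\ge1}\;\mathbb E\sup_{A\in\sigma(X_{l+m}^\infty)}\big|\mathbb P(A\mid X_1^l)-\mathbb P(A)\big| .$$
They are non-increasing in $m$. The process is called $\beta$-mixing if they tend to zero.

**Lemma 4.1.** *Let $Z=(Z_1,\dots,Z_\mu)$ with $Z_j=W_{2aj}$, and let $U$ be as in Lemma 3.1. Then $\mathbb E\Phi(Z)\le\mathbb E\Phi(U)+M\beta_a$.*

**Proof:** Take $U$ independent of the process, and set
$$H_j=\Phi(Z_1,\dots,Z_j,U_{j+1},\dots,U_\mu),\qquad 0\le j\le\mu .$$
Since $Z_1$ has law $P$, we have $\mathbb EH_1=\mathbb EH_0$.

For $j\ge2$ put $l=2a(j-1)$. The windows $Z_1,\dots,Z_{j-1}$ are functions of $X_1^l$, while $Z_j$ is a function of $X_{l+a}^\infty$. By Definition 2, the conditional law $Q$ of $Z_j$ given $X_1^l$ satisfies $\mathbb E\sup_A|Q(A)-P(A)|\le\beta_a$.

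Condition on $X_1^l$ and $U_{j+1},\dots,U_\mu$. Then $H_j=h(Z_j)$ and $H_{j-1}=h(U_j)$ for the same function $h$, and $Z_j$ and $U_j$ have laws $Q$ and $P$. By (1), the values of $h$ lie in an interval of length $M/\mu$. Thus
$$\mathbb EH_j-\mathbb EH_{j-1}=\mathbb E\int h\,d(Q-P)\le\frac M\mu\,\beta_a .$$
Sum over $j$. □

## 5. An error bound for penalized prediction

**Theorem 5.1.** *If the penalties satisfy (3), then*
$$\mathbb EL(\hat f)\le\inf_k\{L_k^*+\Delta_k\}+\frac M{\sqrt\mu}+M\beta_a . \tag{6}$$

**Proof:** The process is two-sided, so $W_i$ is defined for every $i$. By (1) and $d/N\le1/(4\mu)$,
$$\frac1N\sum_{i=1}^N\ell_f(W_i)\le\hat L_N(f)+\frac M{4\mu}.$$
The left side is the average of the $2a$ empirical means along the residue classes modulo $2a$. A supremum of averages is at most the average of the suprema, so
$$R\le\frac M{4\mu}+\frac1{2a}\sum_{r=1}^{2a}\Phi\big(W_r,W_{r+2a},\dots,W_{r+2a(\mu-1)}\big).$$
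By stationarity, each term of the sum has mean $\mathbb E\Phi(Z)$. Apply Lemmas 2.1, 4.1 and 3.1, and note that $\tfrac14+e^{-1/2}<1$. □

## 6. Structural risk minimization with Meir's penalties

It remains to compare constants. Meir's estimator, defined in his equations (20)–(23), is $\hat f$ with the penalties
$$\Delta_k=\frac{4\sqrt2\,M}{\sqrt\mu}\Big(\sqrt{\log\mathcal N_k+c_n}+\sqrt{c'_d}\Big). \tag{7}$$
His proof takes $\epsilon=\mu^{-1/2}$. It also uses the condition $32\eta\epsilon\le\Delta_k$, a hypothesis of his Lemma 6.1 that is not repeated in the theorem. Case (a) below is thus the theorem under the hypotheses of his proof. Case (c) is the theorem as printed, without that condition.

**Theorem 6.1** (*Meir, 2000, Theorem 6.1*)**.** *Let $\epsilon=\mu^{-1/2}$, suppose that $\mathcal N_k\le K_k\epsilon^{-\gamma_k}$, and let $\hat f$ be selected with the penalties (7). Put $C_1=32\sqrt2\,M$ and $C_2=(640+32\sqrt{c'_d})\sqrt2\,M$. Then*
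$$\mathbb EL(\hat f)\le\inf_{k=(d,n)}\Bigg\{L_k^*+C_1\sqrt{\frac{\frac12\gamma_k\log\mu+\log K_k+c_n}{\mu}}+\frac{C_2}{\sqrt\mu}\Bigg\}+4M\mu\,\beta_{a/2} \tag{8}$$
*in each of the following cases:*

*(a) $32\eta\epsilon\le\Delta_k$ for every $k$;*

*(b) $p\le900B$;*

*(c) $B$, $p$, the classes and the weights $c_n,c'_d$ are fixed, $\mu_N\to\infty$, and $N$ exceeds some $N_0$.*

**Proof:** Since $\log\mathcal N_k\le\frac12\gamma_k\log\mu+\log K_k$, the right side of (8) is at least
$$\inf_k\{L_k^*+8\Delta_k\}+\frac{640\sqrt2\,M}{\sqrt\mu}+M\beta_a . \tag{9}$$
So (6) implies (8). Since $\sqrt x+\sqrt y\ge\sqrt{x+y}$, we also have
$$\frac{Mt_k}{\sqrt\mu}\le\frac{\Delta_k}4 . \tag{10}$$

In case (a), $2\eta\epsilon_k\le\Delta_k/16$. Together with (10) this gives (3), and Theorem 5.1 applies.

For case (b), add $2\eta\epsilon=(p/B)M/\sqrt\mu$ to every penalty. This leaves $\hat f$ unchanged, and the new penalties satisfy (3) by (10). Hence, with no side condition,
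$$\mathbb EL(\hat f)\le\inf_k\{L_k^*+\Delta_k\}+\Big(1+\frac pB\Big)\frac M{\sqrt\mu}+M\beta_a . \tag{11}$$
This is at most (9) when $p\le900B$, because $901<640\sqrt2$.

In case (c), condition (3) holds for all large $N$, as is checked in the appendix. □

*Remark 1.* Meir's argument uses Pollard's uniform tail inequality, two lemmas of Yu, a covering estimate for sums over blocks, a tail bound within each model, a tail bound for the selected model, and an integration.

We know of no later proof of this particular theorem. The shortest route we can assemble from the literature splits the sample into progressions and decouples them, by Yu's lemma or by the coupling of Berbee (1979). It then follows the model selection argument for independent data, as in Bartlett, Boucheron, and Lugosi (2002). That argument needs symmetrization, a maximal inequality, McDiarmid's inequality, a union bound over models, and an integration of the tail.

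The proof above keeps the progressions and the symmetrization. Lemma 4.1, which comes straight from the definition of $\beta_a$, replaces the decoupling theorem. The sum (5) replaces the other four steps. Concentration is needed in the usual argument only to combine separate bounds for the separate models, and here the models are never separated.

*Remark 2.* The mixing remainder in (11) is $M\beta_a$, against $4M\mu\beta_{a/2}$ in (8). This has two consequences for a fixed hierarchy with polynomial covering numbers. (If $2a$ does not divide $N$, discard fewer than $2a$ observations.)

First, any choice with $a,\mu,D\to\infty$ gives $\limsup_N\mathbb EL(\hat f)\le\inf_{d,n}L^*_{d,n}$ for every $\beta$-mixing process, with no knowledge of the mixing rate.

Second, if $\beta_m=O(m^{-r})$ for some $r>0$, then $a\asymp N^{1/(2r+1)}$ gives an excess loss of $O(N^{-r/(2r+1)}\sqrt{\log N})$ over any fixed model. Balancing the terms of (8) gives only the exponent $r/(2r+3)$.

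Remainders with a single mixing coefficient are not new. Lemma 4.1 can also be deduced from Berbee's coupling, which is used to similar effect by Doukhan, Massart, and Rio (1995) and by Deb and Mukherjee (2024). Abélès, Clerico, and Neu (2024) obtain the exponent $r/(2r+1)$ for bounds of PAC-Bayesian type under a different mixing condition.

## 7. Concluding remarks

We have derived Meir's oracle inequality from Jensen's inequality, a telescoping sum and the bound $\cosh x\le e^{x^2/2}$. Mixing enters at one point, in Lemma 4.1. The argument concerns the expected loss, as the theorem does, and we make no claim about tail probabilities. The process must still be bounded, and tuning $a$ for the rate in Remark 2 still requires knowledge of the mixing exponent.

## Appendix

**Proof of Theorem 6.1(c):** By (10) and $2\eta\epsilon=(p/B)M/\sqrt\mu$, the inequality in (3) holds for a given $k$ if either $t_k\ge p/(3B)$ or $\epsilon_k=0$. Since $\sum_{d,n}e^{-c_n-c'_d}$ converges, the first alternative holds for every $N$ once $k$ lies outside a fixed finite set.

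Consider one of the remaining classes, and take any $m\ge2$ distinct members of it. For each of the $s=\binom m2$ pairs, choose a point at which the two functions differ. Let $\delta>0$ be the least of these absolute differences. For $N\ge s$, form an $N$-tuple that contains each chosen point at least $\lfloor N/s\rfloor\ge N/(2s)$ times. On this tuple the $m$ functions have pairwise empirical distances at least $\delta/(2s)$, which exceeds $2\epsilon$ for large $N$. Thus $\mathcal N_k\ge m$ for all large $N$.

If the class is infinite, it follows that $t_k\to\infty$. If it is finite, then $\mathcal N_k\ge|\mathcal F_k|$ for large $N$ (trivially so for a single function), and hence $\epsilon_k=0$. As only finitely many classes are involved, (3) holds for all $N$ beyond some $N_0$. □

*Remark 3.* Some condition such as (a), (b) or (c) is necessary, because the radius $\epsilon=\mu^{-1/2}$ does not scale with $B$. Take $p=D=1$ and $B=\epsilon/2$, and let the $X_i$ be independent and uniform on $[-B,B]$. Let $\mathcal F_{1,2}$ consist of the functions into $[-B,B]$ that equal $B$ at all but at most $N$ points, and let every other class be $\{0\}$.

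All the $\mathcal N_k$ equal 1, so $\Delta_{1,2}=O(B/\sqrt\mu)$. The class $\mathcal F_{1,2}$ interpolates the data, while $\hat L_N(0)/B\to1/2$ in probability. As $\mu\to\infty$, the selected predictor therefore lies in $\mathcal F_{1,2}$, and has loss $B$, with probability tending to one. But the right side of (8) is at most $B/2+O(B/\sqrt\mu)$, as is seen by taking $k=(1,1)$, $K_k=1$ and $\gamma_k=0$.
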